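\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theo}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Covariance Identity for Testing Disparate Impact in Fair Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Besse, del Barrio, Gordaliza and Loubes for the empirical disparate impact. Once its denominator is cleared, the estimation error is exactly the sample covariance of two uncorrelated variables. The theorem then follows from the central limit theorem on the real line, without the Delta method. The same argument covers the two conditional accuracy indexes, whose covariance matrix we correct.
\end{abstract}

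{\bf keywords:} Disparate Impact, Central Limit Theorem, Fair Learning

\section{Introduction}
When an algorithm grants loans or screens job applicants, one wants to know whether it serves all groups of the population equally. A common measure is the Disparate Impact, the ratio between the rates of favorable decisions in two groups, see for instance \cite{FFMSV}. An auditor sees only a sample, so the comparison of this ratio with a legal threshold has to allow for sampling error. To this end Besse, del Barrio, Gordaliza and Loubes \cite[Theorem 3.1]{BBGL} proved that the empirical ratio is asymptotically Gaussian, see also \cite{survey}.
\vskip .1in
Their proof applies the central limit theorem in dimension four to a vector of counts, and then the Delta method to a rational function of these counts. Ferrara et al.\ \cite{Ferrara} simplify the covariance computation by counting disjoint events, and keep both tools. In epidemiology the same index is called the risk ratio. Its standard error is given in \cite{Katz}, and a limit theorem with random group sizes in \cite[Proposition 2.4]{BJS}. One can also linearize by hand, as is done for ratios of means in \cite{Freedman} and \cite[Appendix A]{Ding}, and for the mean of a group of random size in \cite{CC}. On that route there are three quotients to expand, the two rates and their ratio, and each leaves a remainder.
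\vskip .1in
The purpose of this note is a proof in which no quotient is expanded. Let $\theta$ be the true ratio. If every success in the reference group is given the weight $\theta$, the two groups have the same mean outcome, so the weighted outcome is uncorrelated with the group. The \emph{sample} covariance of these two variables turns out to be the error of the estimator times its denominator. Replacing one empirical frequency by its limit makes this covariance an average of independent real variables, and that ends the proof. Nothing is differentiated and no joint limit law is needed. We use only the law of large numbers, the real central limit theorem and Slutsky's lemma.

The weighting is borrowed from the G-estimation of multiplicative models in causal inference, introduced by Robins \cite{Robins}; see \cite{DV} and \cite{TT} for risk ratios. The variable $W$ in our proof is the estimating function of that theory when there are no covariates. The treatment of the sample covariance is the textbook argument for a least squares slope. What we contribute is the combination of these two ideas into a direct proof of the theorems of \cite{BBGL}. Neither the limit law nor its variance is new.

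\section{Statistical criteria for unfair treatment}
Consider covariates $X\in\R^d$, a label $Y\in\{0,1\}$, a protected attribute $S\in\{0,1\}$ and a fixed classifier $g:\R^d\to\{0,1\}$. The favorable decision is $1$, and the reference group is $S=1$. Three criteria are studied in \cite{BBGL}.
\begin{itemize}
\item The Disparate Impact compares the rates of favorable decisions:
$$DI(g,X,S)=\frac{\p(g(X)=1\mid S=0)}{\p(g(X)=1\mid S=1)}.$$
\item The Conditional Procedure Accuracy compares the rates of correct decisions among individuals whose label is $y\in\{0,1\}$:
$$CA_y(g)=\frac{\p(g(X)=y\mid Y=y,S=0)}{\p(g(X)=y\mid Y=y,S=1)}.$$
\item The Conditional Use Accuracy compares them among individuals who receive the decision $y$:
$$CU_y(g)=\frac{\p(Y=y\mid g(X)=y,S=0)}{\p(Y=y\mid g(X)=y,S=1)}.$$
\end{itemize}
In the printed definitions of $CA_y$ and $CU_y$ in \cite{BBGL}, each conditional probability is divided again by the probability of the conditioning event. We read this as a misprint, since the proof given there concerns the ratios above.

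\section{Limit laws, tests and confidence intervals}
Let $(X_i,S_i)$, $i=1,\dots,n$, be independent copies of $(X,S)$. For $s=0,1$ put
$$\pi_s=\p(S=s),\qquad p_s=\p(g(X)=1,S=s).$$
A hat denotes the corresponding frequency in the sample. We assume only that the Disparate Impact is defined, that is, $\pi_0p_1>0$. The index and its estimator are
$$\theta=DI(g,X,S)=\frac{p_0\pi_1}{p_1\pi_0},\qquad T_n=\frac{\hat p_0\hat\pi_1}{\hat p_1\hat\pi_0}.$$
An estimator may be given any value when its denominator vanishes. Symmetric matrices are displayed by their lower triangle, and $N(0,0)$ is the point mass at $0$. The following is Theorem 3.1 of \cite{BBGL}, where $v$ is written $\nabla\varphi(\E Z_1)$.

\begin{theo}[Limit law of the empirical Disparate Impact]\label{th:DI}
Let $\sigma=\sqrt{v^T\Sigma_4v}$, where
$$v^T=\left(\frac{\pi_1}{p_1\pi_0},-\frac{p_0\pi_1}{p_1^2\pi_0},-\frac{p_0\pi_1}{p_1\pi_0^2},\frac{p_0}{p_1\pi_0}\right),$$
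$$\Sigma_4=\begin{pmatrix}
p_0(1-p_0)&&&\\
-p_0p_1&p_1(1-p_1)&&\\
\pi_1p_0&-\pi_0p_1&\pi_0\pi_1&\\
-\pi_1p_0&\pi_0p_1&-\pi_0\pi_1&\pi_0\pi_1
\end{pmatrix}.$$
Then $\sqrt n\,(T_n-\theta)\xrightarrow{d}N(0,\sigma^2)$ as $n\to\infty$. In particular, whenever $\sigma>0$,
\begin{equation}\label{eq:limit}
\frac{\sqrt n}{\sigma}\big(T_n-DI(g,X,S)\big)\xrightarrow{d}N(0,1).
\end{equation}
\end{theo}

The proof is in the Appendix. It also shows that $\sigma=0$ if $p_0=0$, and that otherwise
\begin{equation}\label{eq:var}
\sigma^2=\theta^2\left(\frac1{p_0}-\frac1{\pi_0}+\frac1{p_1}-\frac1{\pi_1}\right),
\end{equation}
in agreement with \cite{Katz} and \cite{BJS}. Thus $\sigma>0$ unless $p_0=0$ or $g(X)=1$ almost surely.

Suppose that $\sigma>0$, and let $\hat\sigma$ be obtained by putting sample frequencies in \eqref{eq:var}. It is consistent, so by Slutsky's lemma it can replace $\sigma$ in \eqref{eq:limit}. With $z_u$ the $u$-quantile of $N(0,1)$, the interval $T_n\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ therefore has asymptotic coverage $1-\alpha$. To test
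$$H_0:\ \theta\leqslant\beta\qquad\text{against}\qquad H_1:\ \theta>\beta,$$
reject when $\sqrt n\,(T_n-\beta)\geqslant z_{1-\alpha}\hat\sigma$. Under $H_0$ a rejection implies $\sqrt n\,(T_n-\theta)\geqslant z_{1-\alpha}\hat\sigma$, an event whose probability tends to $\alpha$.
\vskip .1in
For the conditional criteria we observe independent copies $(X_i,Y_i,S_i)$ of $(X,Y,S)$. Let $A$ and $C$ be the indicators of $\{g(X)=y\}$ and $\{Y=y\}$, in this order for $CA_y(g)$ and in the opposite order for $CU_y(g)$. In the rest of this section the letters $p_s,\theta,v,\sigma$ refer to this setting. Put
$$r_s=\p(C=1,S=s),\qquad p_s=\p(A=C=1,S=s),$$
and assume $r_0p_1>0$. In all four cases the index and its estimator are
$$\theta=\frac{p_0r_1}{p_1r_0},\qquad R_n=\frac{\hat p_0\hat r_1}{\hat p_1\hat r_0}.$$

\begin{theo}[Limit law of the conditional accuracy estimators]\label{th:C}
As $n\to\infty$ we have $\sqrt n\,(R_n-\theta)\xrightarrow{d}N(0,\sigma^2)$, where $\sigma^2=v^T\Sigma_4'v$ and
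$$v^T=\left(\frac{r_1}{p_1r_0},-\frac{p_0r_1}{p_1^2r_0},-\frac{p_0r_1}{p_1r_0^2},\frac{p_0}{p_1r_0}\right),$$
$$\Sigma_4'=\begin{pmatrix}
p_0(1-p_0)&&&\\
-p_0p_1&p_1(1-p_1)&&\\
p_0(1-r_0)&-p_1r_0&r_0(1-r_0)&\\
-p_0r_1&p_1(1-r_1)&-r_0r_1&r_1(1-r_1)
\end{pmatrix}.$$
If $p_0>0$, then \eqref{eq:var} holds with $r_s$ in place of $\pi_s$.
\end{theo}

This is the corrected form of Theorems 3.2 and 3.3 of \cite{BBGL}. The entries $(2,1)$ and $(4,1)$ of the matrix are printed there as $-p_0r_1$ and $p_0r_1$. These values add
$$2v_1v_2\,p_0(p_1-r_1)+4v_1v_4\,p_0r_1=2\theta^2\left(1+\frac{r_1}{p_1}\right)$$
to the variance, so the correction is necessary whenever $\theta>0$. Also, the denominator of $R_n$ in \cite{BBGL} repeats the indicator of $g(X_i)=1$ where that of $Y_i=1$ is meant.

\section{Computing the interval for a real dataset}
By \eqref{eq:var}, four counts determine the interval. As a numerical check we take the \textit{Adult Income} data set, with the true label in place of $g(X)$. The usually quoted counts, which we have not recomputed from the raw files, are $1769$ high incomes among $16192$ women and $9918$ among $32650$ men. They give $T_n\approx0.35966$ and
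$$\frac{\hat\sigma}{\sqrt n}=T_n\sqrt{\frac1{1769}-\frac1{16192}+\frac1{9918}-\frac1{32650}}\approx0.00861.$$
The $95\%$ interval is $[0.3428,\,0.3765]$, which is the one reported for gender in \cite{survey}.

\section{Conclusions}
Each of the three fairness indexes is the weight that removes the correlation between an outcome and the protected attribute in a suitable population. Its estimation error is therefore a multiple of a sample covariance, and its limit law is a one-dimensional matter. The $4\times4$ matrices play no part in the convergence. They are needed only to express the variance in the notation of \cite{BBGL}.

\section{Appendix}
We use three classical facts, see \cite[Chapter 2]{vdV}. If $\xi_i$ are i.i.d.\ bounded centered real variables, then $n^{-1}\sum_{i\leqslant n}\xi_i\to0$ in probability (law of large numbers) and $n^{-1/2}\sum_{i\leqslant n}\xi_i\xrightarrow{d}N(0,\E\xi_1^2)$ (central limit theorem). If $U_n\xrightarrow{d}U$ and $V_n$ tends in probability to a constant $c$, then $U_n+V_n$, $U_nV_n$ and, for $c\neq0$, $U_n/V_n$ converge in distribution to $U+c$, $cU$ and $U/c$ (Slutsky's lemma).

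\begin{proof}[Proof of Theorem~\ref{th:DI}]
Put $a=p_0/\pi_0=\theta p_1/\pi_1$ and, with $\theta^0=1$,
$$\varepsilon=\theta^{S}g(X)-a,\qquad W=(\pi_1-S)\,\varepsilon .$$
The two expressions for $a$ say that $\varepsilon$ has mean zero in each group. Hence $\varepsilon$ and $W$ are centered. We work on the event $\hat\pi_0\hat p_1>0$, whose probability tends to one. Summing over each group in turn,
\begin{equation}\label{eq:id}
\frac1n\sum_{i=1}^n(\hat\pi_1-S_i)\,\varepsilon_i
=\hat\pi_1(\hat p_0-a\hat\pi_0)-\hat\pi_0(\theta\hat p_1-a\hat\pi_1)
=\hat\pi_0\hat p_1\,(T_n-\theta).
\end{equation}
In other words,
$$\hat\pi_0\hat p_1\,\sqrt n\,(T_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^nW_i+(\hat\pi_1-\pi_1)\,\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i .$$
The central limit theorem applies to each of the two sums, while $\hat\pi_1-\pi_1\to0$ and $\hat\pi_0\hat p_1\to\pi_0p_1$ in probability. By Slutsky's lemma the last term tends to $0$ and
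$$\sqrt n\,(T_n-\theta)\xrightarrow{d}N\!\left(0,\frac{\E W^2}{(\pi_0p_1)^2}\right).$$

It remains to recognize this variance. With $Z=\big((1-S)g(X),\,Sg(X),\,1-S,\,S\big)^T$ we have
$$W=(\pi_1,\,-\theta\pi_0,\,-a\pi_1,\,a\pi_0)\,Z=\pi_0p_1\,v^TZ.$$
Any two coordinates of $Z$ are indicators of nested events $E\subseteq F$, with covariance $\p(E)(1-\p(F))$, or of disjoint events $E,F$, with covariance $-\p(E)\p(F)$. These are the entries of $\Sigma_4$, so $\E W^2/(\pi_0p_1)^2=v^T\Sigma_4v$.
\end{proof}

For the closed form \eqref{eq:var}, the variance of the Bernoulli variable $g(X)$ in each group gives
$$\E W^2=\pi_1^2\,p_0\left(1-\frac{p_0}{\pi_0}\right)+\pi_0^2\,\theta^2p_1\left(1-\frac{p_1}{\pi_1}\right).$$
This vanishes if $p_0=0$. Otherwise divide by $(\pi_0p_1)^2$ and use $\pi_1/(\pi_0p_1)=\theta/p_0$.

\begin{proof}[Proof of Theorem~\ref{th:C}]
Put $a=p_0/r_0=\theta p_1/r_1$, $q=r_1/(r_0+r_1)$, $\hat q=\hat r_1/(\hat r_0+\hat r_1)$ and
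$$\varepsilon=C(\theta^SA-a),\qquad W=(q-S)\,\varepsilon.$$
Again $\varepsilon$ has mean zero in each group. On the event $\hat r_0\hat p_1>0$ we have $\hat q\hat r_0=(1-\hat q)\hat r_1$, so \eqref{eq:id} becomes
\begin{align*}
\frac1n\sum_{i=1}^n(\hat q-S_i)\,\varepsilon_i
&=\hat q\,(\hat p_0-a\hat r_0)-(1-\hat q)(\theta\hat p_1-a\hat r_1)\\
&=(1-\hat q)\,\hat p_1\,(R_n-\theta).
\end{align*}
The left side, multiplied by $\sqrt n$, equals $n^{-1/2}\sum_iW_i+(\hat q-q)\,n^{-1/2}\sum_i\varepsilon_i$. As before, $\sqrt n\,(R_n-\theta)$ converges to the centered normal law with variance $\E W^2/((1-q)p_1)^2$.

The vector $Z=C\big((1-S)A,\,SA,\,1-S,\,S\big)^T$ has covariance matrix $\Sigma_4'$, by the rule for nested and disjoint events, and
$$W=\big(q,\,-\theta(1-q),\,-aq,\,a(1-q)\big)\,Z=(1-q)p_1\,v^TZ.$$
So the variance is $v^T\Sigma_4'v$. Finally,
$$\E W^2=q^2p_0\left(1-\frac{p_0}{r_0}\right)+(1-q)^2\theta^2p_1\left(1-\frac{p_1}{r_1}\right),$$
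and for $p_0>0$ the closed form follows from $q/((1-q)p_1)=\theta/p_0$.
\end{proof}

\end{document}
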